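# Connectivity and Resistance in Random Hypernode Graphs: A Sharp Threshold for Skill Rating in Team Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many team games are needed before individual skills can be inferred from noisy real-valued outcomes, when skills are additive and otherwise arbitrary. A set of games forms a hypernode graph. Its connectivity determines what can be inferred without noise, and its resistances, which can be exponentially large, measure the effect of noise. We prove that for independently drawn games with bounded integer contributions, connectivity implies stability. Under any distribution of games, almost everything that is determined by $m$ noiseless games can be predicted from $(1+\varepsilon)m$ noisy games, with an amplification of the noise that depends neither on the distribution nor on the number of players. We then consider $cn$ games of a fixed format, each involving $k\ge3$ players drawn uniformly among $n$. As soon as $c$ exceeds the $k$-XORSAT threshold $c_k$, the Laplacian has a constant spectral gap on all but an arbitrarily small fraction of a giant component. For $c\le c_k$, no set of linear size has this property. We also find the limit law of the resistance distance for every $c$, and we show that typical finite resistances are of order $1/(c-c_k)$ near the threshold.

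**Keywords:** Hypernode Graphs, Skill Rating, Resistance Distance, Sparse Random Matrices, Phase Transitions.

## 1. Introduction

In team games, results are recorded for groups while ratings are wanted for individuals. The usual model takes the skill of a team to be a weighted sum of the skills of its members (Herbrich et al., 2006). Ricatte, Gilleron and Tommasi (2014) represent such data by a *hypernode graph*, in which every game is a hyperedge between two sets of nodes. They infer skills by minimizing the quadratic form of a Laplacian $\Delta$, and they derive a resistance distance from its pseudoinverse. They observe that skills cannot be compared when games are too few, and they ask for an algorithmic description of connected components. Their work thus raises a basic question: how many group interactions does it take to learn about individuals, and with what accuracy?

For games between single players, the answer is classical. A giant component emerges continuously when the average number of games per player exceeds one. Grimmett and Kesten (1984) found the limit law of the resistance between two of its nodes. Resistances and other Laplacian quantities also control the error of ranking methods (Hendrickx et al., 2019; for general comparison graphs see also Yang and Ma, 2026). In a graph, connectivity is witnessed by a path, and the length of that path bounds the resistance. For teams there is no such bound. Connectivity is an algebraic property, and a connected hypernode graph can amplify noise exponentially.

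In this paper, we show that this gap between connectivity and stability closes when games are drawn independently and contributions are bounded integers. Theorem 4 holds for every distribution of games. It considers the games whose outcomes are determined by the first $m$ games. After removing an arbitrarily small probability mass of them, their second moment matrix is dominated by a constant multiple of the empirical one, computed from $(1+\varepsilon)m$ games.

This is a lower bound on singular values in a regime that the methods we know do not reach. The small ball method of Koltchinskii and Mendelson (2015) requires every direction to be seen by a constant fraction of the rows, which is false for sparse rows. Sharp results for sparse rectangular matrices assume regular degrees (Brito et al., 2022) or degrees that grow with the dimension (Dumitriu and Zhu, 2024). An exchangeability argument, as in Cohen et al. (2015), shows that some positive fraction of new games have bounded resistance once a positive fraction of the observed games are redundant. It does not cover almost all predictable games, and it gives no spectral gap. Our proof combines an eigenvalue count of Lück (1994), a Vapnik–Chervonenkis bound in the spirit of the small ball method, and semidefinite duality.

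We then consider uniform tournaments, with $cn$ games of a fixed format involving $k\ge3$ players. The algebraic side of such models is well understood. The constant $c_k$ is the satisfiability threshold of random $k$-XORSAT (Dubois and Mandler, 2002; Pittel and Sorkin, 2016). Rank formulas hold over arbitrary fields (Coja-Oghlan et al., 2023). A discontinuous jump in the set of determined quantities is known for XORSAT (Mézard et al., 2003) and for random complexes (Linial and Peled, 2016). Theorem 8 adapts these ideas to hypernode graphs. It gives the size of the giant component and a linear time algorithm that finds it up to a small fraction of the nodes.

Our main results for this model concern noise, about which the rank says nothing. Theorem 9 shows that $c_k$ is also the exact threshold for a spectral gap on a set of linear size. For tennis doubles the threshold is about $3.907$ games per player. Below it, only a vanishing fraction of the pairs of players can be compared, even without noise. Just above it, $97\%$ of the players can be rated on a common scale with bounded mean squared error, however spread out their skills are.

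Last, Theorem 10 extends the theorem of Grimmett and Kesten to hypernode graphs, and Theorem 11 gives the rate at which resistances diverge at the threshold. The limit law is defined on an infinite random tree, which we analyze by the methods of Bordenave et al. (2011) and Coste and Salez (2021). Local convergence to this tree is not enough, because one tiny eigenvalue can dominate every entry of $\Delta^\dagger$. The spectral gap rules this out.

## 2. Hypernode Graphs, Components and Resistance

We represent a game among the players $\{1,\dots,n\}$ by a vector $a\in\mathbb R^n$. Its entries are the contributions of the players, with a positive sign for one team and a negative sign for the other. The two teams are the hypernodes of a hyperedge, whose node weights are the squared contributions. The equilibrium condition of Ricatte et al. says that the entries of $a$ sum to zero.

A sequence of games $a_1,\dots,a_m$ is a hypernode graph. We write
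$$\Delta_m=\sum_{h=1}^m a_ha_h^T,\qquad V_m=\operatorname{Span}(a_1,\dots,a_m)$$
for its Laplacian and for the range of the Laplacian. We drop the index of $\Delta_m$ when it is clear. The orthogonal projector on $\operatorname{Null}(\Delta)$ is denoted by $P$, and $|\cdot|$ is the Euclidean norm.

**Definition 1** *Two nodes $i,j$ are* connected*, written $i\sim j$, if $f(i)=f(j)$ for every $f\in\operatorname{Null}(\Delta)$. The classes of this relation are the* components.

**Definition 2** *The* resistance *of $x\in\mathbb R^n$ is*
$$R(x)=\sup_f\ \bigl(2\langle x,f\rangle-f^T\Delta f\bigr).$$
*It equals $x^T\Delta^\dagger x$ if $Px=0$, and $\infty$ otherwise. For $\lambda>0$, we set $R_\lambda(x)=x^T(\Delta+\lambda I)^{-1}x$. We write $R(i,j)$ and $R_\lambda(i,j)$ when $x=e_i-e_j$.*

For connected nodes, $R(i,j)$ is the squared distance $d^2(i,j)$ of Ricatte et al. It has a statistical meaning. Let $s\in\mathbb R^n$ be the skills, and suppose that game $h$ has outcome
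$$o_h=\langle a_h,s\rangle+\xi_h .$$
If the $\xi_h$ are independent standard Gaussians, then $R(x)$ is the minimax mean squared error for estimating $\langle x,s\rangle$. Indeed, least squares attains it, and the Bayes risk under the prior $N(0,I/\lambda)$ is $R_\lambda(x)$, which increases to $R(x)$ as $\lambda\downarrow0$.

Connectivity alone gives no useful bound on this error. On the nodes $0,\dots,n$, take the game $2e_0-e_1-e_2$ and the games $2e_i-e_0-e_{i+1}$ for $1\le i<n$. All nodes are connected. But the function with $f(0)=0$ and $f(i)=2^i$ for $i\ge1$ has $f^T\Delta f=36$. Hence $R(i,j)\ge(2^i-2^j)^2/36$ for all $i,j\geq 1$.

For integer contributions, small positive eigenvalues are nevertheless rare. The following argument is due to Lück (1994).

**Lemma 3** *Suppose that $a_h\in\mathbb Z^n$ and $|a_h|^2\le b$ for all $h$. For $0<\eta<1$, the matrix $\Delta_m$ has at most $bm/\log(1/\eta)$ eigenvalues in $(0,\eta]$. Moreover, for $0<\lambda<1$,*
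$$\sum_{\mu>0}\frac{\lambda}{\mu+\lambda}\le m\,\omega(\lambda),\qquad \omega(\lambda)=\frac{2b}{\log(1/\lambda)}+\sqrt\lambda, \tag{1}$$
*where the sum is over the positive eigenvalues of $\Delta_m$.*

**Proof** Up to sign, the product of the positive eigenvalues is a coefficient of the characteristic polynomial. It is therefore at least $1$, so that
$$\sum_{0<\mu\le\eta}\log(1/\mu)\le\sum_{\mu>1}\log\mu\le\operatorname{Tr}\Delta_m\le bm .$$
For (1), take $\eta=\sqrt\lambda$ and use that there are at most $m$ positive eigenvalues. ■

## 3. Skill Rating from Random Games

In this section, games are drawn independently from a distribution $\mathcal D$. Popular players, fixed partnerships and mixtures of formats are all allowed.

### 3.1 Connectivity Implies Stability

Without noise, the first $m$ games determine the outcome of a new game $a$ exactly when $a\in V_m$. The next theorem shows that slightly more games make almost all of these predictions stable.

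**Theorem 4** *For every integer $b\ge1$ and all $\varepsilon,\tau\in(0,1]$, there is a constant $K=K(b,\varepsilon,\tau)$ with the following property. Let $n,m\ge1$ and $M\ge(1+\varepsilon)m$. Let $\mathcal D$ be any distribution on $\{a\in\mathbb Z^n:|a|^2\le b\}$, and draw $a_1,\dots,a_M$ independently from $\mathcal D$. With probability at least $1-4e^{-\varepsilon\tau M/288}$, there is a set of games $\mathcal G\subseteq V_m$ such that*
$$\mathcal D(V_m\setminus\mathcal G)\le\tau\qquad\text{and}\qquad \mathbb E_{a\sim\mathcal D}\bigl[aa^T\mathbf 1_{a\in\mathcal G}\bigr]\preceq K\,\frac{\Delta_M}{M}. \tag{2}$$
*One can take $\log K=O\bigl(b\log(2b/\tau)/(\varepsilon\tau)\bigr)$.*

The proof is in Appendix A. By Lemma 3, the functions that are smooth on the first $m$ games form a class of low complexity. The remaining games then suffice to show that a function that is smooth on all $M$ games is small on most of $V_m$. At this stage the exceptional games depend on the function. A duality argument produces one exceptional set that works for all functions.

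The arithmetic assumption cannot be dropped. Split the players into $m$ pairs, and let a game be $e_i-e_j$ or $t(e_i-e_j)$, with equal probability, for a random pair $\{i,j\}$. Take $M=2m$. A constant fraction of the pairs play exactly once, among the first $m$ games, and with the factor $t$. For small $\tau$, Equation (2) then forces $K\ge t^{-2}$, which is unbounded as $t\to0$.

### 3.2 Predicting Outcomes and Rating Players

The rating method H-ZGL of Ricatte et al. returns a minimizer $\hat s$ of
$$\sum_{h\le M}(\langle a_h,f\rangle-o_h)^2+\lambda|f-\bar f\mathbf 1|^2 ,$$
where $\bar f$ is the mean of $f$. We allow $\lambda=0$. Comparing the values at $\hat s$ and at $s$, and using the triangle inequality, we get
$$(\hat s-s)^T\Delta_M(\hat s-s)\le4|\xi|^2+2\lambda|s-\bar s\mathbf 1|^2. \tag{3}$$

**Corollary 5** *When (2) holds, the resistance after $M$ games satisfies $\mathbb E_a[R(a)\mathbf 1_{a\in\mathcal G}]\le K$. Moreover, for every skill vector $s$ and every noise vector $\xi$,*
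$$\mathbb E_a\bigl[\langle a,\hat s-s\rangle^2\mathbf 1_{a\in\mathcal G}\bigr]\le\frac KM\bigl(4|\xi|^2+2\lambda|s-\bar s\mathbf 1|^2\bigr).$$

**Proof** For the first claim, take the trace of (2) against $\Delta_M^\dagger$ and use $\operatorname{rank}\Delta_M\le M$. For the second, combine (2) and (3). ■

To pass from games to individuals, we need teams to be mixed. A *format* is a vector $w=(w_1,\dots,w_k)$ of nonzero integers with sum zero. Doubles have format $(1,1,-1,-1)$, and one against two has format $(2,-1,-1)$. Let $\pi$ be any distribution on the players. A *$(w,\pi)$-game* is
$$a(v_1,\dots,v_k)=\sum_jw_je_{v_j},$$
where $v_1,\dots,v_k$ are drawn independently from $\pi$. Theorem 4 applies with $b=(\sum_j|w_j|)^2$, and we keep this value of $b$ whenever a format is fixed.

**Corollary 6** *For $(w,\pi)$-games, suppose that (2) holds. Let $\Gamma$ be a component of the first $m$ games, with $g=\pi(\Gamma)$ and $g^k>4\tau$. There is a set $S\subseteq\Gamma$ with $\pi(\Gamma\setminus S)\le4\tau/g^{k-1}$ such that, for all $f\in\mathbb R^n$,*
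$$\sum_{v\in S}\pi(v)\bigl(f(v)-\bar f_S\bigr)^2\le\frac{4K}{g^{k-1}}\cdot\frac{f^T\Delta_Mf}{M},$$
*where $\bar f_S$ is the $\pi$-weighted mean of $f$ on $S$.*

**Proof** Since $w$ sums to zero, a game whose players all lie in $\Gamma$ belongs to $V_m$. Let $z\sim\pi^{k-1}$, and let $S$ be the set of $u\in\Gamma$ such that
$$\mathbb P_z\bigl(z\in\Gamma^{k-1},\ a(u,z)\notin\mathcal G\bigr)\le g^{k-1}/4 .$$
Markov's inequality gives the bound on $\pi(\Gamma\setminus S)$, and so $\pi(S)>0$.

For $u,v\in S$, both $a(u,z)$ and $a(v,z)$ lie in $\mathcal G$ with probability at least $g^{k-1}/2$. Their difference is $w_1(e_u-e_v)$, and $w_1^2\ge1$. With $F(u)=\mathbb E_z[\langle a(u,z),f\rangle^2\mathbf 1_{a(u,z)\in\mathcal G}]$, we obtain
$$\tfrac12g^{k-1}(f(u)-f(v))^2\le2F(u)+2F(v).$$
Multiply by $\pi(u)\pi(v)$, sum over $u,v\in S$, divide by $\pi(S)$, and apply (2). ■

## 4. The Giant Component of a Uniform Tournament

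From now on, we fix a format $w$ of length $k\ge3$ and a constant $c>0$. The *uniform tournament* consists of $m=\lfloor cn\rfloor$ independent $(w,\pi)$-games with $\pi$ uniform. A player takes part in about $d=kc$ games on average. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one.

With probability bounded away from zero, no player is drawn twice in the same game. Hence Theorems 8, 9 and 10 remain true if the players of each game are required to be distinct.

### 4.1 The Threshold

Let $\rho=\rho(c)$ be the largest solution in $[0,1]$ of
$$x=1-e^{-dx^{k-1}}, \tag{4}$$
and define
$$H(x)=e^{-dx^{k-1}}-1+c\bigl(kx^{k-1}-(k-1)x^k\bigr).$$
Note that $H(0)=0$.

**Lemma 7** *There is $c_k\in(0,1)$ such that the set of maximizers of $H$ on $[0,1]$ is $\{0\}$ for $c<c_k$, is $\{0,\rho\}$ for $c=c_k$, and is $\{\rho\}$ for $c>c_k$. On $[c_k,\infty)$, the function $\rho$ is positive and smooth, and the derivative of $H(\rho)$ with respect to $c$ is $\rho^k$.*

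**Proof** The positive solutions of (4) are the solutions of $d=-x^{1-k}\log(1-x)$. The right side equals $\sum_{j\ge1}x^{j+1-k}/j$. It is strictly convex and tends to infinity at both ends of $(0,1)$. Let $d_0$ be its minimum. We have
$$H'(x)=d(k-1)x^{k-2}\bigl(1-e^{-dx^{k-1}}-x\bigr).$$
So $H$ is strictly decreasing if $d\le d_0$. If $d>d_0$, there are two positive solutions, both smooth in $c$. The function $H$ increases between them and decreases elsewhere.

Since $H'(\rho)=0$, the derivative of $H(\rho)$ in $c$ is its partial derivative, which equals $\rho^k$ by (4). Finally, $H(\rho)<0$ when $d=d_0$, while $H(1)>0$ when $c=1$. We let $c_k$ be the unique value in between at which $H(\rho)=0$. ■

The constant $c_k$ is the $k$-XORSAT threshold, and it does not depend on the contributions. Numerically, $c_3\approx0.9179$ with $\rho(c_3)\approx0.883$, and $c_4\approx0.9768$ with $\rho(c_4)\approx0.972$.

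### 4.2 Finding the Giant Component

A game informs us about one of its players when all the others can be rated from their other games. Algorithm 1 applies this rule to depth $\ell$. It is the warning propagation rule used for XORSAT, and with counters it runs in time $O(n+\ell km)$.

---
**Algorithm 1** Approximating the giant component

**Input:** a list of games and a depth $\ell\ge1$

1. Set $A_0(v,h)$ to true for every game $h$ and every player $v$ of $h$.
2. For $j=1,\dots,\ell$, say that $h$ *supports* its player $v$ at round $j$ if $A_{j-1}(u,h)$ is true for all other players $u$ of $h$. Set $A_j(v,h)$ to true if some game other than $h$ supports $v$ at round $j$, and to false otherwise.
3. **Return** the set $U_\ell$ of players supported by some game at round $\ell$.
---

Let $\rho_0=1$ and $\rho_{\ell+1}=1-\exp(-d\rho_\ell^{k-1})$. The sequence $\rho_\ell$ decreases to $\rho$.

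**Theorem 8** *Let $\Gamma$ be a largest component of the uniform tournament. The following limits hold in probability.*

1. *If $c<c_k$, then $|\Gamma|/n\to0$.*
2. *If $c>c_k$, then $|\Gamma|/n\to\rho$ and all other components have size $o(n)$. For every fixed $\ell$, the symmetric difference of $\Gamma$ and $U_\ell$ has size $(\rho_\ell-\rho+o(1))n$.*

The proof is in Appendix C.

### 4.3 The Spectral Gap

We say that a set of nodes $S$ *has gap $\gamma$* if
$$f^T\Delta f\ge\gamma\sum_{v\in S}\bigl(f(v)-\bar f_S\bigr)^2\qquad\text{for all }f\in\mathbb R^n. \tag{5}$$
The values of $f$ outside $S$ are arbitrary, so (5) is a spectral gap for the Schur complement of $\Delta$ on $S$. It implies $R(i,j)\le2/\gamma$ for all $i,j\in S$.

**Theorem 9** *Consider the uniform tournament.*

1. *If $c>c_k$, then for every $\varepsilon>0$ there is $\gamma=\gamma(w,c,\varepsilon)>0$ such that, with high probability, some $S\subseteq\Gamma$ with $|S|\ge(\rho-\varepsilon)n$ has gap $\gamma$.*
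2. *If $c\le c_k$, then for all $\varepsilon,\gamma>0$, with high probability no set of at least $\varepsilon n$ nodes has gap $\gamma$.*

**Proof** For the first part, we may assume $\varepsilon<\rho$. Choose $c'\in(c_k,c)$ with $\rho(c')>\rho(c)-\varepsilon/2$. By Theorem 8, the first $\lfloor c'n\rfloor$ games have a component of size $(\rho(c')+o(1))n$. Apply Theorem 4 to these games, with $M=\lfloor cn\rfloor$ and a small enough constant $\tau$. Corollary 6 then gives a set $S$ of the required size with a constant gap. It is connected and has linear size, so it lies in $\Gamma$.

The second part follows from the case $c\le c_k$ of Theorem 10 below, whose proof does not use the present theorem. ■

Together with (3), the theorem bounds the rating error above the threshold. For all $s$ and $\xi$,
$$\min_{t\in\mathbb R}\ \sum_{v\in S}\bigl(\hat s(v)-s(v)-t\bigr)^2\le\frac{4|\xi|^2+2\lambda|s-\bar s\mathbf 1|^2}{\gamma}.$$
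For $\lambda=0$ the bound does not involve the skills. The noise may be chosen by an adversary who knows the tournament.

## 5. Resistance Distance in a Uniform Tournament

The constant $\gamma$ produced by our proof is very small. In this section we find the actual size of the resistances.

### 5.1 The Limit Law

Let $D$ be a Poisson variable with mean $d$, and let $\sigma_1,\sigma_2,\dots$ be uniform on $\{1,\dots,k\}$. For parameters $\lambda,t\ge0$, consider the equation in distribution
$$\frac1Y\ \overset{\text{law}}{=}\ \lambda+\sum_{h=1}^{D}\frac{w_{\sigma_h}^2}{t+\sum_{j\ne\sigma_h}w_j^2\,Y_{h,j}} . \tag{6}$$
Here $Y$ takes values in $[0,\infty]$, the $Y_{h,j}$ are copies of $Y$, and all variables on the right are independent. We use the conventions $1/0=\infty$ and $1/\infty=0$.

From now on, $Y$ denotes the smallest solution for $(\lambda,t)=(0,1)$. It is the increasing limit obtained by iterating (6) from the constant $0$. Let $Y_1,\dots,Y_k$ be independent copies of $Y$.

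**Theorem 10** *In the uniform tournament, for every $c>0$, the empirical distribution of the $n^2$ resistances $R(i,j)$ converges weakly on $[0,\infty]$, in probability, to the law of $Y_1+Y_2$. If $c\le c_k$, then $Y=\infty$ almost surely. If $c>c_k$, then $\mathbb P(Y<\infty)=\rho$ and*
$$\mathbb E\Bigl[\frac1{1+\sum_jw_j^2Y_j}\Bigr]=\frac1c\int_{c_k}^c\rho(x)^k\,dx. \tag{7}$$

The proof is in Appendix D. By Section 2, the theorem gives the limit distribution of the minimax error for comparing two random players under Gaussian noise.

### 5.2 Behavior Near the Threshold

The giant component has linear size from the moment it appears. Its resistances, however, diverge as $c$ decreases to $c_k$.

**Theorem 11** *For every format of length $k\ge3$ and every $\varepsilon>0$, there are $A<\infty$ and $c'>c_k$ such that, for all $c\in(c_k,c')$,*
$$\mathbb P\Bigl(\frac1{A(c-c_k)}\le Y\le\frac A{c-c_k}\ \Big|\ Y<\infty\Bigr)\ge1-\varepsilon .$$

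The proof is also in Appendix D. The theorem shows that the additional games in Theorem 4 are necessary. If (2) held with high probability for $M=m$, then Corollary 6 would bound a constant fraction of the resistances uniformly over $c\in(c_k,1)$.

## 6. Conclusion

For independent games with bounded integer contributions, almost everything that can be inferred without noise can be inferred stably, at the price of an arbitrarily small proportion of additional games. In uniform tournaments this gives an exact threshold for rating individuals from team results, along with the limit law of the optimal error.

Several questions remain. We do not know the true order of the gap $\gamma$, and we have not studied the components inside the critical window. It would also be useful to extend Theorem 4 to adaptive matchmaking, where line-ups depend on earlier outcomes.

## Appendix A. Proof of Theorem 4

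We use the relative deviation inequality of Vapnik and Chervonenkis, in the form of Anthony and Shawe-Taylor (1993). Let $\widehat{\mathcal D}$ be the empirical distribution of $N$ independent draws from $\mathcal D$. Consider a class of sets that has at most $\Pi$ distinct traces on any $2N$ points. For $\delta>0$, with probability at least $1-4\Pi e^{-\delta N/4}$, every set $F$ of the class satisfies $\mathcal D(F)-\widehat{\mathcal D}(F)\le\sqrt{\delta\mathcal D(F)}$. This implies
$$\mathcal D(F)\le2\widehat{\mathcal D}(F)+\delta. \tag{8}$$

Let $N=M-m$, so that $N\ge\varepsilon m$ and $N\ge\varepsilon M/2$. Let $\delta=\tau/18$. Choose $\beta\in(0,\delta]$, of order $\delta/\log(2b/\delta)$, such that $3\beta\log(2eb/\beta)\le\delta/8$. Set
$$\eta=e^{-b/(\varepsilon\beta)},\qquad\theta=\frac{\beta\eta}{16b^2}.$$
We condition on the first $m$ games, and let $\widehat{\mathcal D}$ be the empirical distribution of the last $N$. Every game has integer entries, so it has $\ell_1$ norm at most $b$ and at most $b$ nonzero entries.

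**Step 1: a class of low complexity.** Let $L$ be the span of the eigenvectors of $\Delta_m$ with eigenvalues in $(0,\eta]$. By Lemma 3, $\dim L\le\varepsilon\beta m\le\beta N$. Let $\mathcal F$ be the set of sums $x+z$, where $x\in L$ and $z$ has at most $\beta N$ nonzero entries. For $g\in\mathcal F$, put
$$F_g=\{a\in V_m:|\langle a,g\rangle|>3/4\}.$$

We count the traces of these sets on $2N$ given games. The games involve at most $2bN$ players, and the other entries of $z$ play no role. So there are at most $(2eb/\beta)^{\beta N}$ relevant supports for $z$.

For a fixed support, $g$ ranges over a vector space of dimension at most $2\beta N$. The half-spaces $\{y:\langle y,g\rangle>3/4\}$ then have VC dimension at most $2\beta N$. The trace of $F_g$ is determined by the trace of this half-space on the $4N$ vectors $\pm a$. By Sauer's lemma, there are at most $(2e/\beta)^{2\beta N}$ such traces.

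Thus $\Pi\le(2eb/\beta)^{3\beta N}\le e^{\delta N/8}$. Inequality (8) holds for all the sets $F_g$, except with probability at most $4e^{-\delta N/8}\le4e^{-\varepsilon\tau M/288}$. We assume from now on that it holds.

**Step 2: each smooth function is small on most of $V_m$.** We claim that, for all $f\in\mathbb R^n$,
$$f^T\Delta_Mf\le\theta N\quad\Longrightarrow\quad\mathcal D\{a\in V_m:|\langle a,f\rangle|>1\}\le2\delta. \tag{9}$$

Write $f=f_0+x+y$, where $f_0\in\operatorname{Null}(\Delta_m)$, $x\in L$, and $y$ lies in the span of the eigenvectors of $\Delta_m$ with eigenvalues above $\eta$. Since $\Delta_m\preceq\Delta_M$, we have
$$|y|^2\le\frac{\theta N}{\eta}=\frac{\beta N}{16b^2}.$$
Hence at most $\beta N$ entries of $y$ exceed $1/(4b)$ in absolute value. Let $z$ agree with $y$ on these entries and vanish elsewhere, and let $g=x+z\in\mathcal F$.

A game $a\in V_m$ is orthogonal to $f_0$, so
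$$|\langle a,f-g\rangle|=|\langle a,y-z\rangle|\le1/4 .$$
Therefore the set of games in (9) is contained in $F_g$. Also, every game of $F_g$ satisfies $|\langle a,f\rangle|>1/2$, which gives
$$\widehat{\mathcal D}(F_g)\le4f^T\Delta_Mf/N\le4\theta .$$
By (8), $\mathcal D(F_g)\le8\theta+\delta\le2\delta$. This proves (9).

**Step 3: one exceptional set for all functions.** Let $\Sigma\succeq0$, and draw $f\sim N(0,\Sigma/\delta)$. If $a^T\Sigma a\ge\delta$, then $\langle a,f\rangle$ has variance at least $1$, and it exceeds $1$ in absolute value with probability more than $1/4$. So every $a$ satisfies
$$\min(1,a^T\Sigma a)\le\delta+4\,\mathbb P_f(|\langle a,f\rangle|>1).$$
We integrate over $a\in V_m$ and apply (9), then Markov's inequality:
$$\begin{aligned}
\mathbb E_a\bigl[\min(1,a^T\Sigma a)\mathbf 1_{a\in V_m}\bigr]&\le9\delta+4\,\mathbb P_f(f^T\Delta_Mf>\theta N)\\
&\le9\delta+B\operatorname{Tr}(\Sigma\Delta_M),\qquad B=\frac4{\delta\theta N}.
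\end{aligned} \tag{10}$$

The support of $\mathcal D$ is finite. For a function $\chi$ from this support to $[0,1]$, define
$$\mathcal L(\chi,\Sigma)=\mathbb E_a\Bigl[\bigl(1-\chi(a)+\chi(a)\,a^T\Sigma a\bigr)\mathbf 1_{a\in V_m}\Bigr]-B\operatorname{Tr}(\Sigma\Delta_M).$$
Inequality (10) says that $\min_\chi\mathcal L(\chi,\Sigma)\le9\delta$ for every $\Sigma\succeq0$. The function $\mathcal L$ is affine in each argument, both domains are convex, and the domain of $\chi$ is compact. By the minimax theorem (Sion, 1958), a single $\chi$ satisfies $\mathcal L(\chi,\Sigma)\le9\delta$ for all $\Sigma\succeq0$.

Taking $\Sigma=0$, and then $\Sigma=t\,ff^T$ with $t\to\infty$, we get
$$\mathbb E_a[(1-\chi(a))\mathbf 1_{a\in V_m}]\le9\delta,\qquad\mathbb E_a[\chi(a)\,aa^T\mathbf 1_{a\in V_m}]\preceq B\Delta_M .$$
Let $\mathcal G=\{a\in V_m:\chi(a)\ge1/2\}$. Then $\mathcal D(V_m\setminus\mathcal G)\le18\delta=\tau$ and $\mathbb E_a[aa^T\mathbf 1_{a\in\mathcal G}]\preceq2B\Delta_M$. This is (2) with $K=16/(\varepsilon\delta\theta)$. ■

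## Appendix B. The Limiting Tree

Consider the following random rooted tree. Every node has a Poisson number of child games, with mean $d$. In each of them it occupies a uniformly chosen position $\sigma$, and the other $k-1$ positions are filled by new nodes of the next level.

We use the standard Poisson approximation for sparse random hypergraphs. If $m/n\to c$, then the neighborhoods of fixed depth of finitely many independent uniform nodes converge in total variation to independent copies of this tree, cut at that depth.

Call every node of the tree *$0$-anchored*. Call a node *$(\ell+1)$-anchored* if it has a child game whose $k-1$ children are all $\ell$-anchored. The root is $\ell$-anchored with probability $\rho_\ell$. On a neighborhood that is a tree, this property is membership in $U_\ell$.

For $\lambda\ge0$, give the value $0$ to the nodes of level $\ell$, and compute values upwards by the right side of (6), with parameters $(\lambda,1)$. Let $Y_\lambda^{(\ell)}$ be the value at the root. By induction, it is nondecreasing in $\ell$ and nonincreasing in $\lambda$, while $\lambda Y_\lambda^{(\ell)}$ is nondecreasing in $\lambda$. We can therefore define
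$$Y_\lambda=\lim_{\ell\to\infty}Y_\lambda^{(\ell)},\qquad Y=Y_0=\lim_{\lambda\downarrow0}Y_\lambda,\qquad X=\lim_{\lambda\downarrow0}\lambda Y_\lambda\in[0,1].$$
The two expressions for $Y$ agree because two suprema can be exchanged. The operations in (6) are continuous on $[0,\infty]$. Hence $Y_\lambda$, $Y$ and $X$ satisfy the recursion on the tree, with parameters $(\lambda,1)$, $(0,1)$ and $(1,0)$ respectively.

In particular, $X=0$ exactly when the root has a child game whose children all have $X=0$. It follows that
$$Y<\infty\ \Longrightarrow\ X=0\ \Longrightarrow\ \text{the root is $\ell$-anchored for every }\ell. \tag{11}$$

**Lemma 12** *Fix $r,\ell\ge1$ and $\lambda>0$, and let $v_1,\dots,v_r$ be independent uniform nodes of the uniform tournament. Consider the indicators of $v_i\in U_\ell$, and the submatrices of $(\Delta+\lambda I)^{-1}$ and of $P$ indexed by $v_1,\dots,v_r$. They converge jointly in law to the indicators of being $\ell$-anchored, and to the diagonal matrices of the values $Y_\lambda$ and $X$, for $r$ independent trees.*

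**Proof** Cut a tree at level $J$, and minimize the energy $f^T\Delta f+\lambda|f|^2$ subject to $f=1$ at the root. Let $E_{\rm free}$ be the minimum. Let $E_{\rm wired}$ be the minimum when $f$ must also vanish at level $J$. The identity
$$\min_x\Bigl[\Bigl(w_\sigma+\sum_{j\ne\sigma}w_jx_j\Bigr)^2+\sum_{j\ne\sigma}\frac{x_j^2}{y_j}\Bigr]=\frac{w_\sigma^2}{1+\sum_{j\ne\sigma}w_j^2y_j}$$
shows by induction that $E_{\rm wired}=1/Y_\lambda^{(J)}$.

For the free minimizer, there is a level between $1$ and $J$ on which $\sum f(v)^2\le E_{\rm free}/(\lambda J)$. Set $f$ to zero on this level and on all later ones. Each node of the level has only one parent game, so the Cauchy–Schwarz and triangle inequalities give
$$E_{\rm free}\le E_{\rm wired}\le\bigl(1+\sqrt{b/(\lambda J)}\bigr)^2E_{\rm free}.$$

In the tournament, the inverse of the submatrix of $(\Delta+\lambda I)^{-1}$ is the quadratic form that gives the least energy for prescribed values at $v_1,\dots,v_r$. Suppose that the neighborhoods of depth $J$ are disjoint trees. Dropping all terms outside them lowers this form. Forcing $f$ to vanish at distance $J$ or more raises it. So the submatrix lies between $\operatorname{diag}(1/E_{\rm wired})$ and $\operatorname{diag}(1/E_{\rm free})$, and both have entries at most $1/\lambda$. Letting $n\to\infty$ and then $J\to\infty$ proves the claim for the resolvent, jointly for any finite set of values of $\lambda$.

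Finally, for $0<\lambda'<1$, the matrix $\lambda'(\Delta+\lambda'I)^{-1}-P$ is positive semidefinite and has trace at most $m\omega(\lambda')$, by (1). Each entry of its random submatrix therefore has expected absolute value at most $c\,\omega(\lambda')$. Letting $\lambda'\downarrow0$ proves the claim for $P$. ■

The case $r=2$ shows that $|U_\ell|/n\to\rho_\ell$ in probability.

We now derive identities for the solutions of (6). Let $Z_h$ denote the terms of the sum in (6), and let $T$ be their sum. For $F\ge0$, the Poisson distribution satisfies
$$\mathbb E\sum_{h\le D}F(Z_h,T)=d\,\mathbb E F(Z,T+Z), \tag{12}$$
where $Z$ is an additional independent term. For a solution $W$ of (6), we write $Q_W=\sum_jw_j^2W_j$, where the $W_j$ are independent copies of $W$. If $Z$ has position $\sigma$ and is built from the $W_j$ with $j\ne\sigma$, we may take $W_\sigma=1/(\lambda+T)$. Then, when $Z$ and all the $W_j$ are finite,
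$$\frac Z{\lambda+T+Z}=\frac{w_\sigma^2W_\sigma}{t+Q_W}. \tag{13}$$
Averaging over $\sigma$ replaces the numerator by $Q_W/k$.

**Lemma 13** *Let $W$ take values in $(0,\infty]$ and solve (6) with parameters $(0,t)$. Then $q=\mathbb P(W<\infty)$ solves (4), and*
$$H(q)=c\,\mathbb E\Bigl[\frac t{t+Q_W}\Bigr].$$

**Proof** A term $Z_h$ is always finite, and it is positive with probability $q^{k-1}$. So $q=\mathbb P(T>0)$ solves (4).

Apply (12) with $F(z,T)=(z/T)\mathbf 1_{z>0}$, and separate the cases $W_\sigma=\infty$ and $W_\sigma<\infty$. Using (13),
$$q=d(1-q)q^{k-1}+c\Bigl(q^k-\mathbb E\frac t{t+Q_W}\Bigr).$$
By (4), $H(q)=-q+c(kq^{k-1}-(k-1)q^k)$, and the claim follows. ■

**Lemma 14** *If $c\le c_k$, then $Y=\infty$ almost surely. If $c<c_k$, then $X>0$ almost surely. If $c>c_k$, then*
$$\mathbb P(Y<\infty)=\rho,\qquad c\,\mathbb E\frac1{1+Q_Y}=H(\rho),\qquad\frac{\mathbb E\operatorname{rank}\Delta}n\to c-H(\rho).$$

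**Proof** Let $q=\mathbb P(Y<\infty)$. By Lemma 13, $H(q)=c\,\mathbb E[1/(1+Q_Y)]$, which is positive if $q>0$. When $c\le c_k$ we have $H\le0$, so $q=0$.

Next, apply (12) and (13) to $Y_\lambda$, with $F(z,T)=z/(\lambda+T)$:
$$1-\mathbb E[\lambda Y_\lambda]=c\,\mathbb E\frac{Q_{Y_\lambda}}{1+Q_{Y_\lambda}} .$$
Let $\lambda\downarrow0$. Since $\operatorname{rank}\Delta=n-\operatorname{Tr}P$, Lemma 12 gives
$$\lim_n\frac{\mathbb E\operatorname{rank}\Delta}n=1-\mathbb EX=c-H(q). \tag{14}$$

The probability $p=\mathbb P(X=0)$ also solves (4). Apply (12) and (13) to $X$, with $F(z,T)=z/(1+T)$ if $T<\infty$ and $F=0$ otherwise:
$$1-p-\mathbb EX=c\,\mathbb P(\text{at least two of }X_1,\dots,X_k\text{ are positive}).$$
The probability on the right is $1-kp^{k-1}+(k-1)p^k$. So $1-\mathbb EX=c-H(p)$, and (14) gives $H(p)=H(q)$. For $c<c_k$ this means $H(p)=0$, hence $p=0$ by Lemma 7.

Finally, let $c>c_k$. The games whose players all lie in $U_\ell$ span a space of dimension at most $|U_\ell|$. The values $A_j(v,h)$ are nonincreasing in $j$. Hence a game $h$ has all its players in $U_\ell$ as soon as $A_\ell(v,h)$ is true for at least $k-1$ of them. These $k$ events are asymptotically independent with probability $\rho_\ell$, by the Poisson approximation for the tournament without $h$. Therefore
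$$\lim_n\frac{\mathbb E\operatorname{rank}\Delta}n\le\rho_\ell+c-c\bigl(k\rho_\ell^{k-1}-(k-1)\rho_\ell^k\bigr).$$
As $\ell\to\infty$, the right side tends to $c-H(\rho)$. By (14), $H(q)\ge H(\rho)$, and Lemma 7 gives $q=\rho$. ■

## Appendix C. Proof of Theorem 8

Let $v,v'$ be independent uniform nodes. They are connected exactly when $|P(e_v-e_{v'})|^2=0$. By Lemma 12, this quantity converges in law to $X_1+X_2$.

If $c<c_k$, the limit is almost surely positive. So $\mathbb E|\Gamma|^2/n^2\le\mathbb P(v\sim v')\to0$, which is the first claim.

Let now $c>c_k$, and let $a=a(v_1,\dots,v_k)$ be a new independent game. The expected rank after $j$ games has increments $\mathbb P(a\notin V_j)$, which are nonincreasing in $j$. By Lemmas 14 and 7, its normalized limit $c-H(\rho)$ has derivative $1-\rho^k$. The increment at $j=m$ lies between the difference quotients on its two sides, so
$$\mathbb P(Pa=0)\to\rho^k. \tag{15}$$

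Fix $\ell$. By Lemma 12, $|Pa|^2$ converges in law to $\sum_jw_j^2X_j$, jointly with the indicators of $v_j\in U_\ell$. By (11), the limit is positive whenever one of the roots is not $\ell$-anchored. The same holds for $|P(e_v-e_{v'})|^2$. Hence
$$\mathbb P(Pa=0,\ \text{some }v_j\notin U_\ell)\to0,\qquad\mathbb P(v\sim v',\ v\notin U_\ell)\to0. \tag{16}$$
From (15) and (16),
$$\mathbb P(\text{all }v_j\in U_\ell,\ Pa\ne0)\to\rho_\ell^k-\rho^k .$$

Replace $v_1$ by an independent copy $v_1'$ to obtain a game $a'$. If $Pa=Pa'=0$, then $v_1\sim v_1'$. Therefore
$$\limsup_n\ \mathbb P(v_1',v_1,\dots,v_k\in U_\ell,\ v_1\not\sim v_1')\le2(\rho_\ell^k-\rho^k).$$
Given the tournament, the probability of this event is at least $(|U_\ell|/n)^k(|U_\ell|-|\Gamma|)_+/n$. Since $|U_\ell|/n\to\rho_\ell\ge\rho>0$, we get
$$\limsup_n\ \mathbb E\bigl(\rho-|\Gamma|/n\bigr)_+\le2\bigl(1-\rho^k/\rho_\ell^k\bigr).$$
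Letting $\ell\to\infty$ shows that $|\Gamma|\ge(\rho-o(1))n$ in probability.

The second limit in (16) says that $\sum_{\Gamma'}|\Gamma'|\,|\Gamma'\setminus U_\ell|=o(n^2)$ in probability, where the sum is over all components. So $\max_{\Gamma'}|\Gamma'\setminus U_\ell|=o(n)$. Thus any two components together have at most $(\rho_\ell+o(1))n$ nodes. Letting $\ell\to\infty$, we get $|\Gamma|/n\to\rho$, and the second largest component has size $o(n)$.

For fixed $\ell$, the size of the symmetric difference now follows from $|\Gamma\setminus U_\ell|=o(n)$. ■

## Appendix D. Proofs of Theorems 10 and 11

**Proof of Theorem 10** The claims about $Y$, including (7), follow from Lemmas 14 and 7. It remains to prove the convergence.

Fix $\lambda>0$. By Lemma 12 with $r=4$ and a second moment computation, the empirical distribution of the $R_\lambda(i,j)$ converges in probability to the law of $Y_\lambda+Y_\lambda'$, where the two terms are independent copies. As $\lambda\downarrow0$, this law tends to that of $Y_1+Y_2$.

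Let $\phi(x)=x/(1+x)$, with $\phi(\infty)=1$, and let $v,v'$ be independent uniform nodes. Since $R\ge R_\lambda$, it suffices to show that
$$\lim_{\lambda\downarrow0}\ \limsup_n\ \mathbb E\bigl[\phi(R(v,v'))-\phi(R_\lambda(v,v'))\bigr]=0. \tag{17}$$
The integrand is at most $1/(1+R_\lambda(v,v'))$. If $c\le c_k$, then $Y=\infty$ almost surely, and (17) follows.

Let $c>c_k$. Fix $\ell$ and $\varepsilon$, and take $S$ and $\gamma$ from the first part of Theorem 9. The event that no such $S$ exists contributes $o(1)$ to (17). We distinguish three cases.

*One of the two nodes is outside $U_\ell$.* By Lemma 12, this case contributes, as $n\to\infty$, at most
$$2\,\mathbb E\Bigl[\frac1{1+Y_\lambda};\ \text{the root is not $\ell$-anchored}\Bigr].$$
By (11), this tends to $0$ as $\lambda\downarrow0$.

*One of the two nodes is in $U_\ell\setminus S$.* By Theorem 8, this has probability at most $2(\rho_\ell-\rho+\varepsilon)+o(1)$.

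*Both nodes are in $S$.* For $i,j\in S$, the vector $x=e_i-e_j$ lies in the range of $\Delta$. Hence
$$R(i,j)-R_\lambda(i,j)=x^TB_\lambda x,\qquad B_\lambda=\lambda\Delta^\dagger(\Delta+\lambda I)^{-1}\succeq0 .$$
The gap (5) gives
$$\sum_{i,j\in S}(e_i-e_j)(e_i-e_j)^T\preceq\frac{2n}\gamma\Delta .$$
Taking the trace against $B_\lambda$ and using (1),
$$\frac1{n^2}\sum_{i,j\in S}\bigl(R(i,j)-R_\lambda(i,j)\bigr)\le\frac2{\gamma n}\sum_{\mu>0}\frac\lambda{\mu+\lambda}\le\frac{2c\,\omega(\lambda)}\gamma .$$
Since $\phi$ is $1$-Lipschitz, the contribution of this case tends to $0$ as $\lambda\downarrow0$, uniformly in $n$.

So the left side of (17) is at most $2(\rho_\ell-\rho+\varepsilon)$. We conclude by letting $\ell\to\infty$ and $\varepsilon\to0$. ■

**Proof of Theorem 11** Let $c\in(c_k,1)$, so that $d\le k$, and let $\kappa=\mathbb E[1/(1+Q_Y)]$. By (7),
$$\kappa\sim\frac{\rho(c_k)^k}{c_k}\,(c-c_k)\qquad\text{as }c\downarrow c_k .$$
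It is therefore enough to show that $W=\kappa Y$, conditioned to be finite, loses no mass to $0$ or to $\infty$. Note that $W$ solves (6) with parameters $(0,\kappa)$.

We first bound the mass near $0$. By Markov's inequality, for $x>0$,
$$\mathbb P(W\le x)^k\le\mathbb P(Q_Y\le bx/\kappa)\le\kappa+bx. \tag{18}$$

Next we show that some mass stays bounded. Let $C=1/Y$, so that $\kappa\le\mathbb EC\le bd<\infty$. Since $k-1\ge2$, each term of the sum in (6) is at most $b\min(C',C'')$, where $C',C''$ are two independent copies of $C$. Hence, for every $x>0$,
$$\mathbb EC\le bk\int_0^\infty\mathbb P(C>y)^2\,dy\le bk\bigl(x+\mathbb P(C>x)\,\mathbb EC\bigr).$$
Take $x=\kappa/(4bk)$. If $\mathbb P(C>x)\le1/(2bk)$, this gives $\mathbb EC\le\kappa/2$, a contradiction. Therefore
$$\mathbb P(W\le4bk)\ge\frac1{2bk}. \tag{19}$$

Consider any sequence $c\downarrow c_k$. Along a subsequence, $W$ converges in law on the compact space $[0,\infty]$ to some $W_*$. By (18), $W_*>0$ almost surely. By (19), $q_*=\mathbb P(W_*<\infty)$ is positive. By continuity, $W_*$ solves (6) at $c=c_k$ with parameters $(0,0)$.

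Lemma 13 gives $H(q_*)=0$, so $q_*$ is a positive maximizer of $H$ at $c=c_k$. By Lemma 7, $q_*=\rho(c_k)$. This is also the limit of $\mathbb P(W<\infty)=\rho(c)$. Along the subsequence, we thus have
$$\liminf\ \mathbb P(1/A<W<A\mid W<\infty)\ge\frac{\mathbb P(1/A<W_*<A)}{q_*},$$
and the right side tends to $1$ as $A\to\infty$. Every sequence $c\downarrow c_k$ has such a subsequence, which proves the theorem. ■
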